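# The Exact Recovery Threshold for Graph-Structured Activations under Adaptive Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the signal-to-noise ratio needed to recover exactly a cluster of cut size at most $\rho$ from adaptive compressive measurements, a problem posed by Krishnamurthy, Sharpnack and Singh. For every weighted graph and every $\rho$, we prove a lower bound and match it, up to an absolute constant, with a polynomial-time procedure. The bound is the value of an explicit convex program plus an elementary term. Recovery has a sharp threshold precisely when the program dominates, and in that case our bounds agree in the leading constant. For example, on a connected simple graph with $n$ vertices of degrees $d_v\le\rho$ and sensing budget $m$, the threshold is $\sqrt{(2/m)\sum_v\log\min\{n,\rho/d_v\}}$ whenever the sum is $\omega(n)$.

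## 1 Introduction

Suppose that an unknown set $C^\star$ of vertices is activated in a known graph on $n$ vertices. The signal $\mathbf x=\mu\mathbf 1_{C^\star}$ is observed through

$$y_i=a_i^T\mathbf x+\xi_i ,$$

where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, each $a_i$ may depend on the earlier observations, and $\sum_i\|a_i\|^2\le m$. We know $\mu$, and we know that at most $\rho$ edges leave $C^\star$. How large must the signal-to-noise ratio (SNR) $\mu/\sigma$ be for us to identify $C^\star$?

Krishnamurthy, Sharpnack and Singh [9] introduced this problem and attacked it with a top-down search of a dendrogram, that is, a hierarchical partition of the graph. For maximum degree $d$ and fixed error probability, their search succeeds at an SNR of order

$$\sqrt{\tfrac nm\,\log(d\rho)\,\log(d\rho\log n)} .$$

Using results of [1, 7], they showed that order $\sqrt{n/m}$ is necessary when $\rho\ge d$. This leaves open which of the logarithms are needed, how the answer depends on the graph, and what happens when $\rho<d$. They also suggested that the number of candidate clusters poses a computational obstacle.

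Without a graph, the problem is well understood. For $k$-sparse signals, Castro [4, Proposition 4.2] showed that a small expected Hamming error requires an SNR of about $\sqrt{2(n/m)\log k}$. Malloy and Nowak [11] attained this order with few measurements, and Castro and Tánczos [5] attained the constant under a bound on the expected energy. Every set of at most $\rho/d$ vertices has cut size at most $\rho$, so Castro's bound already points to a factor $\sqrt{\log(\rho/d)}$ in our problem.

With structure, near-optimal results are known for particular families, including blocks [2], rooted subtrees [16], and unions of intervals or stars [5]. These analyses are tailored to the family. They do not cover the cuts of a general graph, whose pieces have many sizes and may be nested in one another.

This paper settles exact recovery for every weighted graph and every $\rho$. We define two quantities, $\gamma$ and $\kappa$, and show that the minimax SNR at error probability $\delta$ has order

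$$\frac{\gamma+\kappa\sqrt{\log(1/\delta)}}{\sqrt m},$$

with absolute constants. There is a sharp threshold if and only if $\kappa=o(\gamma)$, and it then lies at $\gamma/\sqrt m$. The upper bound is attained in polynomial time and $O(\log\log n)$ rounds of sensing. Table 1 compares these results with earlier ones.

| Setting | Necessary | Sufficient |
|---|---|---|
| $k$-sparse, no graph | $\sqrt{\frac nm\log k}$ [4] | $\sqrt{\frac nm\log k}$ [11] |
| Cut size $\rho\ge d$ | $\sqrt{\frac nm}$ [9] | $\sqrt{\frac nm\log(d\rho)\log(d\rho\log n)}$ [9] |
| Connected simple graph, $\rho\ge d$ (Cor. 7) | $\sqrt{\frac1m\sum_v\log(2\min\{n,\rho/d_v\})}$ | the same |
| Any weighted graph, any $\rho$ (Cor. 6) | $(\gamma+\kappa)/\sqrt m$ | the same |

*Table 1: Order of the SNR for adaptive recovery at a fixed error level. The bound of [4] is for expected Hamming error.*

Several ingredients come from earlier work. The test applied to a block is that of [9]. Repeated elimination comes from distilled sensing [8], and starting the search at an intermediate scale with increasing amplitudes comes from [11]. Random spanning trees and depth-first orders were used for graph signals in [14, 10]. Labeling some vertices and then bisecting is familiar from active learning [6]. Our lower bound starts from Castro's comparison of a support with its neighbors [4].

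The new ingredients are the program defining $\gamma$, a duality argument that extracts a feasible point of this program from any successful procedure, and a random dendrogram that turns any feasible point back into a procedure.

## 2 Main Results

Let $G=(V,E)$ have $n\ge3$ vertices and positive edge weights $c_e$. The setting of [9] has unit weights. Write $c(S)$ for the total weight of the edges with exactly one end in $S$. For $\rho>0$, the admissible clusters are

$$\mathcal C_\rho=\{C\subseteq V: c(C)\le\rho\},$$

a class that includes $\emptyset$ and $V$. A set is *pure* if it is contained in $C^\star$ or disjoint from it, and *impure* otherwise. For a vector $w$ we write $w(S)=\sum_{v\in S}w_v$.

A procedure may be randomized. It must stop after finitely many measurements and respect the budget whatever it observes. The problem depends on $\mu,\sigma,m$ only through

$$s=\frac\mu\sigma\sqrt m ,$$

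so **we rescale to $\mu=\sigma=1$ and budget $s^2$**. A procedure has *success probability at least $p$* if $\mathbb P[\hat C=C^\star]\ge p$ for every $C^\star\in\mathcal C_\rho$. Let $s^\star(\delta)$ be the infimum of the $s$ at which success probability $1-\delta$ is achievable.

Our first quantity is built from the minimal admissible clusters.

**Definition 1.** For $t>0$, a **$t$-core** is an inclusion-minimal nonempty set $K$ with $c(K)\le t$. A **core** is a $\rho$-core. Put

$$\Lambda=\sum_{K\text{ a core}}\frac1{|K|},\qquad g=\min\{|C'\setminus C| : C\subsetneq C',\ C,C'\in\mathcal C_\rho\},\qquad \kappa=\sqrt{\Lambda+1/g}.$$

As $t$ varies, the $t$-cores are the *extreme sets* of connectivity theory [20, 12]. The following properties are standard.

**Proposition 2.**

1. Every nonempty set of cut size at most $t$ contains a $t$-core.
2. A $t$-core and a $t'$-core are nested or disjoint. Distinct $t$-cores are disjoint.
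3. If a $t$-core is divided into two nonempty parts, the edges between the parts have total weight more than $t/2$.

*Proof.* The first claim is immediate. If a $t$-core $K$ and a $t'$-core $K'$ meet and are not nested, minimality gives $c(K\setminus K')+c(K'\setminus K)>t+t'$. This contradicts $c(K\setminus K')+c(K'\setminus K)\le c(K)+c(K')$, which holds for any two sets. Distinct $t$-cores cannot be nested. Finally, twice the weight between $S$ and $K\setminus S$ equals $c(S)+c(K\setminus S)-c(K)>t$. ∎

We will often use the vector $u=\sum_{K\text{ a core}}\mathbf 1_K/|K|$. It has $\|u\|^2=\Lambda$, and $u(S)\ge1$ whenever $S$ contains a core.

**Definition 3.** Let $\gamma$ be the minimum of $\|w\|$ over all vectors $w\ge0$ and probability vectors $q$ on $V$ such that

$$e^{-w(S)^2/2}\le \frac{c(S)}\rho+q(S)\qquad\text{for every nonempty }S\subseteq V. \tag{1}$$

To interpret (1), think of $w_v$ as the amplitude with which vertex $v$ is first sensed. A stray piece $S$ then goes unnoticed with probability about $e^{-w(S)^2/2}$. Condition (1) keeps the sum of these probabilities bounded over any disjoint pieces of total cut size at most $\rho$. The role of $q$ resembles that of a majorizing measure [17].

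The constraints on the $t$-cores imply all the others, and by Proposition 2 there are fewer than $2n$ of them. The program is convex in $q$ and $x_v=w_v^2$, because $(\sum_{v\in S}\sqrt{x_v})^2$ is concave. Taking $q$ uniform and $w=\sqrt{2\log n}\,u$ shows that $\gamma\le\kappa\sqrt{2\log n}$.

### 2.1 Universal Bounds

Our procedure has two phases. The *labeling phase* assigns $0$ or $1$ to each core. Say that a set $C$ *agrees* with the labels if every core inside $C$ has label $1$ and every core disjoint from $C$ has label $0$. The admissible clusters that agree with a given labeling turn out to form a chain under inclusion. The *search phase* finds $C^\star$ in that chain.

Cores are labeled in groups. For each integer $M\ge3$, Section 2.3 constructs disjoint sets called *$M$-cells*, which get finer as $M$ grows. Each core lies inside one $M$-cell or is disjoint from all of them.

> **Algorithm 1: Label and Search**
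>
> **Require:** an optimal pair $(w,q)$ for Definition 3, and parameters $\varepsilon,\delta$.
>
> Set $M_0=\lceil(A_0/\varepsilon\delta)^2\rceil$ for a large absolute constant $A_0$. Set $M_{r+1}=M_r^2$, $z_r=\sqrt{2\log M_r}$ and $w^{(r)}=w+3z_ru$. To *sense* a set $P$ at stage $r$, use the vector equal to $w^{(r)}$ on $P$ and zero elsewhere. This gives $y=w^{(r)}(P\cap C^\star)+\xi$.
>
> 1. For $r=0,1,\dots$, until every core is labeled:
>    - (a) Sense each $M_r$-cell $P$ whose cores are unlabeled. If $y\le z_r$, label them all $0$. Otherwise, if $y\ge w^{(r)}(P)-z_r$, label them all $1$.
>    - (b) Sense each unlabeled core $K$ that lies in no $M_r$-cell. Label it $1$ if $y\ge w^{(r)}(K)/2$, and $0$ otherwise.
> 2. List the members of $\mathcal C_\rho$ that agree with the labels (Lemma 13).
> 3. Search this list (Lemma 14) and output the result.
>
> If a measurement would exceed the budget, or the list becomes empty, output $\emptyset$.

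**Theorem 4.** There is an absolute constant $A$ with the following property. For all $G$, $\rho$ and $\varepsilon,\delta\in(0,\frac12]$, Algorithm 1 has success probability at least $1-\delta$ provided that

$$s\ \ge\ (1+\varepsilon)\gamma+A\,\kappa\sqrt{\log\frac1{\varepsilon\delta}} .$$

It uses $O(\log\log n)$ rounds of measurements and can be implemented in randomized polynomial time.

The next theorem shows that no procedure does substantially better, on any graph. Its first part is a strong converse, since it applies to procedures that succeed only rarely.

**Theorem 5.** Fix any $G$ and $\rho$, and any procedure with budget $s^2$.

(a) If its success probability is at least $\delta\in(0,\frac12]$, then for every $\varepsilon\in(0,\frac12]$,

$$s\ \ge\ (1-\varepsilon)\gamma-4\sqrt{\Lambda\log\frac1{\varepsilon\delta}} .$$

(b) If its success probability is at least $1-\delta$, where $\delta\in(0,\frac14]$, then $s\ge\frac12\kappa\sqrt{\log(1/\delta)}$.

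Say that a sequence of problems has a *sharp threshold* at $s_n$ if, for each fixed $\varepsilon\in(0,1)$, the best success probability tends to $1$ at $(1+\varepsilon)s_n$ and to $0$ at $(1-\varepsilon)s_n$.

**Corollary 6.** For all $G$, $\rho$ and $\delta\in(0,\frac14]$,

$$s^\star(\delta)\asymp\gamma+\kappa\sqrt{\log(1/\delta)},$$

with absolute constants. A sequence of problems has a sharp threshold if and only if $\kappa=o(\gamma)$, and the threshold is then at $\gamma$.

In particular, exact recovery carries no computational penalty, even though $\mathcal C_\rho$ may be exponentially large.

### 2.2 Graph-Specific Bounds

In the regime $\rho\ge d$, where the lower bound of [9] applies, the answer depends only on the degree sequence.

**Corollary 7.** Let $G$ be connected and simple, with unit weights and degrees $d_v\le\rho$. Put

$$\Gamma^2=2\sum_{v}\log\min\{n,\rho/d_v\}.$$

Then $\kappa^2=n+1$ and $|\gamma-\Gamma|\le\sqrt{2n}$. Hence the minimax SNR at error probability $\delta\le\frac14$ is

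$$\frac\mu\sigma\asymp\sqrt{\frac1m\sum_v\log\frac{\min\{n,\rho/d_v\}}{\delta}} .$$

If $\Gamma^2/n\to\infty$, there is a sharp threshold at $\mu/\sigma=\Gamma/\sqrt m$.

Thus all connected graphs of bounded degree have the same threshold, $\sqrt{2(n/m)\log\rho}$, when $\rho\to\infty$ and $\rho\le n$. This covers paths, lattices, trees and expanders alike. Of the two logarithms in the guarantee of [9], one can be removed, and so can the $\log n$ inside the other.

Large degrees make the problem easier, whereas the guarantee of [9] worsens with $d$. On a connected $d$-regular graph with $d\le\rho=O(d)$, the minimax SNR has order $\sqrt{n/m}$. For $d\asymp\sqrt n$, this improves on [9] by a factor of order $\log n$.

### 2.3 Constructing Dendrograms

The dendrogram of [9] halves the size of a block at each level. Ours halves a cut scale instead. Let

$$J=\lceil\log_2(3n^2)\rceil,\qquad t_j=2^{-j}\rho,\qquad\theta_j=2^{-j}(j+1)^{-2}\qquad(0\le j\le J).$$

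We measure sets by the probability vector

$$\pi_v=\frac13\left(q_v+\frac{w_v^2}{\|w\|^2}+\frac{u_v^2}{\Lambda}\right),$$

and call $\pi(S)$ the *mass* of $S$. If $w=0$, replace the middle term by $q_v$.

> **Algorithm 2: BuildCells**
>
> 1. For each $j\le J$, draw a spanning forest $F_j$ of $G$ in which every component contains exactly one $t_j$-core, with $\mathbb P[e\in F_j]\le4c_e/t_j$ for every edge (Lemma 10).
> 2. The *level-$j$ blocks* are the components of $H_j=F_0\cup\dots\cup F_j$. The children of a level-$(j+1)$ block are the level-$j$ blocks inside it.
> 3. For each level-$(j+1)$ block, choose a representative vertex in every child. Run a depth-first search of the block in $H_{j+1}$, and order the children by the first visits to their representatives. The *offset* $o(B)$ of a child $B$ is the total mass of its earlier siblings.
> 4. Given $M$, call a level-$j$ block *light* if its mass is at most $\theta_j/M$, and *heavy* otherwise.
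> 5. Within each heavy level-$(j+1)$ block, group the light children $B$ by the value of $\lfloor M\,o(B)/\theta_j\rfloor$. The union of each group is an *$M$-cell of level $j$*.

Steps 1–3 are run once, before any sensing. Steps 4–5 are repeated for each $M_r$.

The construction balances two needs. The cells must be small enough that the impure ones have little total mass, so that the later stages are nearly free. They must also be few enough that (1) pays for a union bound.

## 3 Examples

We now turn to the regime $\rho<d$, where the SNR can be far below $\sqrt{n/m}$.

**Large minimum degree.** Let $G$ be connected and simple with unit weights, let $\rho$ be an integer, and suppose every degree exceeds $\rho$. A set of $k$ vertices with $1\le k\le\rho$ has cut size at least $k(\rho+2-k)>\rho$. Every core therefore has more than $\rho$ vertices, so $\Lambda\le n/\rho^2$. The vector $\sqrt{2\log\rho}\,u$ satisfies (1), and hence

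$$s^\star(1/4)=O\big(1+\rho^{-1}\sqrt{n\log(2\rho)}\big).$$

On a $d$-regular graph with $d\asymp\sqrt n$, this is $O(\sqrt{\log n})$ at $\rho=d-1$. At $\rho=d$, Corollary 7 gives order $\sqrt n$.

**Communities.** Join $n/k$ cliques of size $k$ by single edges according to a connected cubic graph. Suppose $\rho\to\infty$, $\rho\le n/k$ and $\rho<k-1$. No admissible cluster splits a clique, so $\gamma$ and $\kappa$ are those of the cubic graph divided by $\sqrt k$. There is thus a sharp threshold at

$$\frac\mu\sigma=\frac1k\sqrt{\frac{2n}m\log\rho}.$$

**A single boundary.** Join two large cliques by a long path and take $\rho=1$. Then $\gamma=0$, $\Lambda$ is negligible and $g=1$. The minimax SNR has order $1/\sqrt m$, so the term $1/g$ cannot be dropped.

**Nested pieces.** In the first two examples, the quantities of interest can be estimated from the cores alone. One might hope that some family of disjoint sets always suffices, as in a reduction to unstructured sparse recovery. The following example shows otherwise. Let $\gamma_{\rm disj}$ be the largest value of the program in Definition 3 when (1) is imposed only on a family of pairwise disjoint sets.

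**Proposition 8.** For every integer $R\ge4$ there is a weighted graph for which, at $\rho=1$,

$$\gamma^2\ge\frac R{60}\,(\gamma_{\rm disj}^2+\kappa^2).$$

This is why the proof of Theorem 5 plants overlapping sets at all scales at once.

## 4 Conclusion

We have determined how far the exact recovery guarantee of [9] can be improved. On every weighted graph, the minimax SNR is given up to an absolute constant by $\gamma$ and $\kappa$. Whenever a sharp threshold exists, it equals $\gamma/\sqrt m$ and is attained in polynomial time.

When $\gamma=O(\kappa)$, we obtain the order of the SNR but not the limiting error probability. Our procedure, like that of [9], also relies on a known amplitude $\mu$ common to all activated vertices. It would be interesting to know on which graphs the threshold changes without this assumption.

## Appendix A: Proof of Theorem 5

We need a change-of-measure inequality in which the energy is averaged only over a given event.

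**Lemma 9.** Let $\Pi$ be a random variable with finitely many values, and let $\mathbf x$ and $\Delta$ be vectors determined by $\Pi$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\Pi$ and a run of the procedure, with signals $\mathbf x$ and $\mathbf x+\Delta$ respectively. Put $Q=\sum_i(a_i^T\Delta)^2$. For every event $\mathcal A$ with $\mathbb P[\mathcal A]>0$,

$$\mathbb P'[\mathcal A]\ge\exp\left\{-\frac12\Big(\sqrt{\mathbb E[Q\mid\mathcal A]}+\sqrt{2\log(1/\mathbb P[\mathcal A])}\Big)^2\right\}.$$

*Proof.* Put $Z=\sum_i(a_i^T\Delta)(y_i-a_i^T\mathbf x)$, $\bar Q=\mathbb E[Q\mid\mathcal A]$ and $L=\log(1/\mathbb P[\mathcal A])$. The budget bounds $Q$, so $Z$ is integrable.

Shifting the signal by $\lambda\Delta$ has likelihood ratio $e^{\lambda Z-\lambda^2Q/2}$. Hence $\mathbb E[e^{-\lambda Z-\lambda^2Q/2}\mid\mathcal A]\le e^L$ for every $\lambda>0$. Jensen's inequality gives

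$$-\mathbb E[Z\mid\mathcal A]\le\inf_{\lambda>0}\left(\frac L\lambda+\frac{\lambda\bar Q}2\right)=\sqrt{2L\bar Q}.$$

A second application of Jensen's inequality gives

$$\mathbb P'[\mathcal A]=e^{-L}\,\mathbb E[e^{Z-Q/2}\mid\mathcal A]\ge\exp\Big\{-L-\sqrt{2L\bar Q}-\bar Q/2\Big\}.\qquad∎$$

### A.1 Planting Random Pieces

For part (a), let

$$\eta=\varepsilon\delta/2,\qquad b=\sqrt{2\log(4/\delta)},\qquad\mathcal S=\{S\ne\emptyset:c(S)\le\rho/2\}.$$

Define the compact convex sets

$$\mathcal P=\Big\{p\in\mathbb R_+^{\mathcal S}:\ \sum_Sp_Sc(S)\le\rho,\ \ \sum_{S\ni v}p_S\le1\text{ for all }v\Big\},\qquad\mathcal X=\Big\{x\in\mathbb R_+^V:\sum_vx_v\le s^2\Big\}.$$

For $S\in\mathcal S$ and $x\in\mathcal X$, put

$$f_S(x)=\exp\Big\{-\frac12\Big(b+\sum_{v\in S}\sqrt{\tfrac{x_v}{1-\varepsilon}}\Big)^2\Big\}.$$

We first show that

$$\text{for every }p\in\mathcal P\text{ there is }x\in\mathcal X\text{ with }\sum_Sp_Sf_S(x)\le1/\eta. \tag{2}$$

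Fix $p$. Form a random family $\Pi\subseteq\mathcal S$ by including each $S$ independently with probability $\eta p_S/(1+\eta p_S)$. Let $C(\Pi)$ be the union of its members. Run the procedure on $\mathbf 1_{C(\Pi)}$, whether or not this set is admissible.

Cut size is subadditive, so $\mathbb E\,c(C(\Pi))\le\eta\rho$. By Markov's inequality, $C(\Pi)$ is admissible with probability at least $1-\eta$. The event $\mathcal G=\{\hat C=C(\Pi)\}$ therefore has probability at least $\delta/2$. Define

$$x_v=\mathbb E\Big[\sum_ia_{i,v}^2\ \Big|\ \mathcal G\Big].$$

The budget holds on every run, so $x\in\mathcal X$.

For each $S\in\mathcal S$ fix a vertex $v_S\in S$, and let $\mathcal A_S=\mathcal G\cap\{v_S\notin C(\Pi)\}$. Since $\mathbb P[v_S\in C(\Pi)]\le\eta\le\varepsilon\,\mathbb P[\mathcal G]$, we have

$$\mathbb P[\mathcal A_S]\ge(1-\varepsilon)\mathbb P[\mathcal G]\ge\delta/4 .$$

Apply Lemma 9 with $\Delta=\mathbf 1_{S\setminus C(\Pi)}$, and write $\mathbb P'_S$ for the shifted law. By Minkowski's inequality,

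$$\mathbb E[Q\mid\mathcal A_S]\le\frac1{1-\varepsilon}\,\mathbb E\Big[\sum_i\Big(\sum_{v\in S}|a_{i,v}|\Big)^2\ \Big|\ \mathcal G\Big]\le\frac1{1-\varepsilon}\Big(\sum_{v\in S}\sqrt{x_v}\Big)^2 .$$

Thus $\mathbb P'_S[\mathcal A_S]\ge f_S(x)$.

Now consider the event that $S$ is planted and the procedure overlooks exactly this piece:

$$\mathcal B_S=\big\{S\in\Pi,\ \ v_S\notin C(\Pi\setminus\{S\}),\ \ \hat C=C(\Pi\setminus\{S\})\big\}.$$

On $\mathcal A_S$ we have $S\notin\Pi$. Adding $S$ to such a family multiplies its probability by $\eta p_S$, and changes the signal to the one used under $\mathbb P_S'$. Therefore

$$\mathbb P[\mathcal B_S]=\eta p_S\,\mathbb P'_S[\mathcal A_S]\ge\eta p_Sf_S(x).$$

The events $\mathcal B_S$ are disjoint. Indeed, on $\mathcal B_S$ the set $S$ is the only member of $\Pi$ not contained in $\hat C$. Summing over $S$ proves (2).

### A.2 Extracting a Feasible Point

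Expanding the square in the exponent of $f_S$ gives a constant and nonnegative multiples of $\sqrt{x_v}$ and $\sqrt{x_vx_{v'}}$. The square is therefore concave, and $f_S$ is convex. So $\sum_Sp_Sf_S(x)$ is continuous, linear in $p$ and convex in $x$.

For such a function on compact convex sets, the minimum and maximum may be interchanged [15]. By (2), there is a single $x\in\mathcal X$ with

$$\max_{p\in\mathcal P}\sum_Sp_Sf_S(x)\le1/\eta .$$

Linear programming duality gives $\beta\ge0$ and $\phi\in\mathbb R_+^V$ such that $\beta+\phi(V)\le1/\eta$ and $f_S(x)\le\beta c(S)/\rho+\phi(S)$ for all $S\in\mathcal S$. Choose a probability vector $q\ge\eta\phi$. Then

$$\eta f_S(x)\le c(S)/\rho+q(S)\qquad(S\in\mathcal S).$$

Put $b'=\sqrt{2\log(1/\eta)}$ and $w_v=\sqrt{x_v/(1-\varepsilon)}+(b+b')u_v$. We check (1), using $u(S)\ge1$ for nonempty admissible $S$.

- If $c(S)\le\rho/2$, then $e^{-w(S)^2/2}\le\eta f_S(x)\le c(S)/\rho+q(S)$.
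- If $\rho/2<c(S)\le\rho$, then $e^{-w(S)^2/2}\le\eta<c(S)/\rho$.
- If $c(S)>\rho$, the constraint is trivial.

Hence $\gamma\le\|w\|\le s/\sqrt{1-\varepsilon}+(b+b')\sqrt\Lambda$. Since $b\le b'\le\sqrt{3\log(1/\varepsilon\delta)}$, part (a) follows.

### A.3 Dependence on the Error Probability

For part (b), let $C\subsetneq C'$ be admissible and put $D=C'\setminus C$. The Kullback–Leibler divergence between the runs under $C$ and $C'$ is $\frac12\mathbb E_C\sum_i(a_i^T\mathbf 1_D)^2$. By data processing applied to the event $\{\hat C=C\}$, it is at least

$$(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .$$

The Cauchy–Schwarz inequality then gives

$$\mathbb E_C\sum_i\sum_{v\in D}a_{i,v}^2\ge\frac{\log(1/\delta)}{2|D|}.$$

A pair with $|D|=g$ gives $s^2\ge\frac1{2g}\log(1/\delta)$. Taking $C=\emptyset$ and summing over the disjoint cores $C'$ gives $s^2\ge\frac\Lambda2\log(1/\delta)$. The average of these two bounds is $s^2\ge\frac14\kappa^2\log(1/\delta)$. ∎

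## Appendix B: Proof of Theorem 4

Fix $C^\star\in\mathcal C_\rho$. We analyze Algorithm 1 with its budget check removed. It is enough to show that, with probability at least $1-\delta$, this version is correct and spends at most $s^2$.

### B.1 The Dendrogram

We use the fractional form of the theorem of Tutte and Nash-Williams [18, 13]. If every nontrivial cut of a weighted multigraph has weight at least $\lambda>0$, there is a random spanning tree that contains each edge $e$ with probability at most $2c_e/\lambda$. Such a distribution can be computed in polynomial time [3].

**Lemma 10.** For every $t>0$ there is a random spanning forest $F$ of $G$ in which each component contains exactly one $t$-core, each $t$-core lies in one component, and $\mathbb P[e\in F]\le4c_e/t$.

*Proof.* By Proposition 2, the tree theorem applies inside each $t$-core with $\lambda=t/2$. Draw a spanning tree of each.

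Next, identify all vertices of all $t$-cores to a single root and delete loops. In any cut of the resulting graph, the side without the root contains no $t$-core, so the cut has weight more than $t$. Draw a spanning tree with $\lambda=t$. In $G$, its edges connect each remaining vertex to a $t$-core. They never connect two different $t$-cores, since that would create a cycle through the root.

Let $F$ be the union of all these trees. Each edge of $G$ is eligible for at most one of them, which gives the bound on its probability. ∎

Consequently, each level-$j$ block contains a $t_j$-core, and the level-$0$ blocks correspond one-to-one to the cores. A core $K$ has mass at least $1/(3|K|\Lambda)\ge1/(3n^2)$, and so does every block. In particular, all level-$J$ blocks are heavy.

Let $N_j$ be the number of edges of $H_j$ with exactly one end in $C^\star$. Then

$$\mathbb EN_j\le\sum_{i\le j}\frac{4\rho}{t_i}\le8\cdot2^j. \tag{3}$$

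Level-$j$ blocks are connected in $H_j$, so at most $N_j$ of them are impure.

**Lemma 11.** For every integer $M\ge3$:

- (a) The $M$-cells are disjoint unions of level-$0$ blocks. Fewer than $M$ cores lie outside them. If $M>3n^2$, there are no $M$-cells.
- (b) There are at most $9M/\theta_j$ cells of level $j$, each of mass at most $2\theta_j/M$.
- (c) Every $M^2$-cell is contained in an $M$-cell.
- (d) The expected total mass of the impure $M$-cells is at most $160/M$.
- (e) Every light level-$i$ block $B$ satisfies $e^{-w(B)^2/2}\le2^{1-i}$.

*Proof.* (a) Since $\theta_j$ decreases in $j$, descendants of light blocks are light. The light blocks with heavy parents are therefore disjoint, and they cover exactly the light level-$0$ blocks. A heavy level-$0$ block has mass more than $1/M$, so there are fewer than $M$ of them. If $M>3n^2$, every block is heavy.

(b) The offsets within a cell lie in an interval of length $\theta_j/M$, and its last member has mass at most $\theta_j/M$. This bounds the mass. A heavy parent $Y$ produces at most $1+M\pi(Y)/\theta_j$ cells. There are at most $M/\theta_{j+1}\le8M/\theta_j$ heavy parents, of total mass at most $1$. This bounds the number.

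(c) Consider an $M^2$-cell of level $j$ with parent $Y$. If $Y$ is light for $M$, it lies inside an $M$-cell. Otherwise, the members of the cell are children of $Y$ that are light for $M$. They share the value of $\lfloor M^2o(B)/\theta_j\rfloor$, and hence that of $\lfloor Mo(B)/\theta_j\rfloor$.

(d) Call a pair of consecutive level-$j$ siblings a *switch* if exactly one of their representatives is in $C^\star$. A depth-first walk traverses each edge of its search tree at most twice, so there are at most $2N_{j+1}$ switches.

An impure cell of level $j$ either contains an impure level-$j$ block or has a switch between its first and last members. Offsets increase along the sibling order, so different cells cannot use the same switch. There are thus at most $N_j+2N_{j+1}$ impure cells of level $j$. By (3) and (b), the expected impure mass is at most

$$\sum_j40\cdot2^j\cdot\frac{2\theta_j}M\le\frac{160}M .$$

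(e) The block $B$ contains a $t_i$-core $S$. We have $c(S)/\rho\le2^{-i}$ and $q(S)\le3\pi(B)\le2^{-i}$. Apply (1) to $S$ and use $w(B)\ge w(S)$. ∎

### B.2 The Labeling Phase

By Lemma 11(c), the cores of an $M_r$-cell are either all labeled or all unlabeled at the start of stage $r$. By Lemma 11(a), the phase ends at the latest in the first stage with $M_r>3n^2$. It therefore takes $O(\log\log n)$ rounds.

**Lemma 12.** The probability that stage $r$ gives the wrong label to some pure core is $O(1/M_r)$.

*Proof.* Write $M=M_r$ and $z=z_r\ge1$. Step 1(b) tests fewer than $M$ cores. Since $w^{(r)}(K)\ge3z$, it mislabels a given pure core with probability at most $e^{-9z^2/8}=M^{-9/4}$. Its total contribution is at most $1/M$.

For step 1(a), condition on the dendrogram. Call $P\cap C^\star$ and $P\setminus C^\star$ the *sides* of a cell $P$. A pure core is mislabeled only if the test declares empty a side $X$ that contains a core. This requires a noise deviation of at least

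$$w^{(r)}(X)-z\ge w(X)+2z$$

in a specified direction. Whatever happened at earlier stages, its probability is at most

$$e^{-(w(X)+2z)^2/2}\le M^{-4}\,e^{-w(X)^2/2}\,e^{-2w(X)}. \tag{4}$$

We assign a *height* to each such side. Choose a core $K\subseteq X$. Let $j$ be the level of $P$, and let $B_0\subseteq\dots\subseteq B_j\subseteq P$ be the blocks containing $K$. All of them are light. The height $h$ is the least index for which $B_h$ is impure, or $j$ if there is none.

If $h\ge1$, then $B_{h-1}$ is pure and contains $K$, so $B_{h-1}\subseteq X$. Lemma 11(e) gives $e^{-w(X)^2/2}\le2^{2-h}$, and this also holds trivially for $h=0$. It follows that $w(X)\ge\sqrt{(h-2)_+}$. Hence (4) is at most

$$M^{-4}\,2^{2-h}\,e^{-2\sqrt{(h-2)_+}} .$$

A cell with a side of height $h$ either contains an impure level-$h$ block or has level $h$. Cells are disjoint and have two sides each. By (3) and Lemma 11(b), the expected number of sides of height $h$ is at most

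$$2\big(\mathbb EN_h+9M/\theta_h\big)\le34M\,2^h(h+1)^2 .$$

A union bound, averaged over the dendrogram, now bounds the error probability of step 1(a) by

$$136M^{-3}\sum_{h\ge0}(h+1)^2e^{-2\sqrt{(h-2)_+}}=O(M^{-3}).\qquad∎$$

We next bound the energy. Let $W=\gamma+3z_0\sqrt\Lambda$. The sets sensed in one stage are disjoint, so stage $0$ spends at most $\|w^{(0)}\|^2\le W^2$.

Let $U_r$ be the union of the cells that are sensed at stage $r$ and left unlabeled. By Lemma 11(c), everything sensed at stage $r+1$ lies in $U_r$. A pure cell is left unlabeled with probability at most $e^{-z_r^2/2}=1/M_r$. Together with Lemma 11(d), this gives $\mathbb E\,\pi(U_r)\le161/M_r$. By Markov's inequality,

$$\pi(U_r)\le M_r^{-1/2} \tag{5}$$

except with probability $161M_r^{-1/2}$.

The definition of $\pi$ gives $\sum_{v\in U}w_v^2\le3\gamma^2\pi(U)$ and $\sum_{v\in U}u_v^2\le3\Lambda\pi(U)$ for every set $U$. Also, $z_{r+1}^2=2^{r+1}z_0^2$. Under (5), stage $r+1$ therefore spends at most

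$$3\pi(U_r)\big(\gamma+3z_{r+1}\sqrt\Lambda\big)^2\le3\cdot2^{r+1}M_r^{-1/2}W^2 .$$

For $M_0\ge16$ we have $M_r^{-1/2}\le4^{-r}M_0^{-1/2}$. All stages after the first thus spend at most $12M_0^{-1/2}W^2$ together. The failure probabilities in Lemma 12 and (5) sum to $O(M_0^{-1/2})$.

Choose $A_0$ large enough. Then, with probability at least $1-\delta/2$, the cluster $C^\star$ agrees with the labels and the phase spends at most $(1+\varepsilon)W^2$.

### B.3 The Search Phase

**Lemma 13.** For any labeling of the cores, the members of $\mathcal C_\rho$ that agree with it form a chain. They can be listed in polynomial time.

*Proof.* Suppose that $C$ and $C'$ both agree and neither contains the other. Since

$$c(C\setminus C')+c(C'\setminus C)\le c(C)+c(C')\le2\rho,$$

one of these two nonempty differences is admissible, and so contains a core. That core lies inside one cluster and is disjoint from the other. It would need both labels, a contradiction.

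We list the chain by the branching method of [19]. By Proposition 2, an admissible cluster splits at most one core. For each core $K$ and vertex $v\in K$, consider the following prescription: the membership of $v$ is given by the label of $K$, and the membership of every vertex in another core is given by that core's label. An admissible cluster agrees with the labels if and only if it satisfies one of these at most $n$ prescriptions.

For each prescription, fix the remaining vertices one at a time. A minimum cut computation decides whether a partial assignment has an admissible extension. Every surviving branch leads to a member of the chain, and the chain has at most $n+1$ members. ∎

**Lemma 14.** Given a chain in $\mathcal C_\rho$ containing $C^\star$, one can find $C^\star$ with probability at least $1-\delta/2$, using $O(\log\log n)$ measurements of total energy $O(\log(1/\delta)/g)$.

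*Proof.* We may assume the chain has at least two members. Let $g'\ge g$ be the smallest difference between their sizes. Put

$$D_i=2^{(3/2)^i-1},\qquad\zeta_i=\sqrt{2\log(2^{i+2}/\delta)},\qquad\alpha_i=\frac{2\zeta_i}{g'D_i}.$$

Then $D_0=1$ and $D_{i+1}=\sqrt2D_i^{3/2}$. Let $I=O(\log\log n)$ be the least index with $D_{I+1}>n$.

For $i=I,\dots,0$, let $C^-$ and $C^+$ be the smallest and largest remaining members. We maintain $|C^+\setminus C^-|<g'D_{i+1}$. Measure with $\alpha_i\mathbf 1_{C^+\setminus C^-}$ and set $\hat k=|C^-|+y/\alpha_i$. Keep the members whose size differs from $\hat k$ by less than $g'D_i/2$. This restores the invariant, and at most one member remains after step $0$.

If $C^\star$ is still present at step $i$, then $\hat k\sim\mathcal N(|C^\star|,\alpha_i^{-2})$. So $C^\star$ is discarded with probability at most $e^{-\zeta_i^2/2}=2^{-i-2}\delta$, and these probabilities sum to at most $\delta/2$. The total energy is at most

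$$\sum_i\alpha_i^2g'D_{i+1}=\frac{4\sqrt2}{g'}\sum_i\frac{\zeta_i^2}{\sqrt{D_i}}=O\Big(\frac{\log(1/\delta)}g\Big).\qquad∎$$

Combining the two phases, with probability at least $1-\delta$ the output is $C^\star$ and the energy spent is at most

$$(1+\varepsilon)\big(\gamma+3z_0\sqrt\Lambda\big)^2+O\big(\log(1/\delta)/g\big).$$

Since $z_0=O(\sqrt{\log(1/\varepsilon\delta)})$, this is at most $s^2$ when $A$ is large enough.

### B.4 Running Time

The extreme sets, and hence all $t_j$-cores, can be computed in polynomial time [12]. So can the forests, the cells and the chain. It remains to compute $(w,q)$.

The analysis used (1) only for the fewer than $2n$ sets that are $t_j$-cores. The resulting program is convex in $(x,q)$, and may be restricted to $\sum_vx_v\le2n\log n$. The ellipsoid method finds, in polynomial time, a pair with $\|w\|^2\le\gamma^2+1/n$ that violates each of these constraints by at most $2^{-J}$.

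The error in the objective is absorbed because $1/n\le\kappa^2$. The error in the constraints replaces $2^{1-i}$ by $2^{2-i}$ in Lemma 11(e), which changes only the absolute constant in Lemma 12. ∎

## Appendix C: Proofs of the Remaining Results

### C.1 Proof of Corollary 6

Theorem 4 with $\varepsilon=\frac12$ gives the upper bound on $s^\star(\delta)$. Theorem 5(b) gives $\kappa\sqrt{\log(1/\delta)}\le2s^\star(\delta)$. Theorem 5(a), with both parameters equal to $\frac12$, gives

$$\gamma\le2s^\star(\delta)+8\kappa\sqrt{\log4}\le18s^\star(\delta).$$

If $\kappa=o(\gamma)$, Theorems 4 and 5(a) with arbitrarily small fixed $\varepsilon$ and $\delta$ give a sharp threshold at $\gamma$.

Conversely, suppose there is a sharp threshold at $s_n$. The success probability tends to $1$ at $\frac32s_n$, so Theorem 5(b) gives $\kappa=o(s_n)$. It tends to $0$ at $\frac12s_n$, so Theorem 4 gives $s_n=O(\gamma+\kappa)$. Hence $\kappa=o(\gamma)$. ∎

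### C.2 Proof of Corollary 7

The cores are the singletons, so $\Lambda=n$ and $g=1$. Write $\tau_v=\min\{n,\rho/d_v\}\ge1$.

For any feasible pair $(w,q)$, the singleton constraints give

$$e^{-w_v^2/2}\le d_v/\rho+q_v\le(1+nq_v)/\tau_v .$$

By concavity, $\sum_v\log(1+nq_v)\le n\log2$. Hence $\gamma^2\ge\Gamma^2-2n\log2$, and so $\Gamma\le\gamma+\sqrt{2n}$.

In the other direction, take $q$ uniform and $w_v=\sqrt{2\log\tau_v}+1$. The constraint for $V$ is trivial. For any other nonempty $S$, connectivity gives $c(S)\ge1$. Fix $v\in S$. Since the graph is simple, $d_v\le c(S)+|S|-1\le|S|\,c(S)$. Therefore

$$e^{-w(S)^2/2}\le\frac{e^{-|S|^2/2}}{\tau_v}\le\frac1{|S|\tau_v}\le\frac{c(S)}\rho+q(S).$$

Thus $\gamma\le\Gamma+\sqrt n$. The remaining claims follow from Corollary 6. ∎

### C.3 Proof of Proposition 8

Take $N=\lceil e^{R^R}\rceil$ disjoint copies of the path on $\{1,\dots,R^R\}$. For $1\le j<R$, give the edge between $R^j$ and $R^j+1$ weight $e^{-R^j}$. Give all other edges weight $2$.

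In each copy, let $S_0=\emptyset$, and for $1\le j\le R$ let $S_j=\{1,\dots,R^j\}$ and $T_j=S_j\setminus S_{j-1}$. Admissible clusters are unions of the segments $T_j$, and these segments are the cores. Since $|T_j|\ge R^j/2$, we have $\kappa^2\le2N$.

Let $(w,q)$ satisfy (1). At least $N/2$ copies have $q$-measure at most $2/N$. In each of these, $e^{-w(S_j)^2/2}\le3e^{-R^j}$, so $w(S_j)^2\ge R^j$ for every $j$. The unit vectors $\psi_j=\mathbf 1_{S_j}/R^{j/2}$ thus satisfy

$$w^T\psi_j\ge1,\qquad\psi_i^T\psi_j=R^{-|i-j|/2}\le2^{-|i-j|}.$$

It follows that $\|\sum_j\psi_j\|^2\le3R$. By the Cauchy–Schwarz inequality, $w$ has squared norm at least $R/3$ on this copy. Hence $\gamma^2\ge NR/6$.

Now impose (1) only on a disjoint family. Sets of cut size more than $1$ may be dropped. Each remaining set may be replaced by one of its connected components, since this only strengthens its constraint. We may therefore assume that every set has the form $I=T_i\cup\dots\cup T_j$ within one copy. Let $q$ put weight $1/N$ on the first vertex of each copy, and take $w$ constant on each $I$.

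- If $i\ge2$, then $c(I)\ge e^{-R^{i-1}}$ and $|I|\ge R^i/2$. Squared norm $4/R$ on $I$ suffices. Each copy has at most $R$ such sets.
- If $i=1$, then $c(I)+q(I)\ge\frac12e^{-R^j}$ and $|I|=R^j$. Squared norm $4$ on $I$ suffices. Each copy has at most one such set.

Thus $\gamma_{\rm disj}^2\le8N$, and $\gamma_{\rm disj}^2+\kappa^2\le10N\le60\gamma^2/R$. ∎

## References

[1] E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013. arXiv:1111.4646.

[2] S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. arXiv:1209.3431.

[3] F. Barahona. Packing spanning trees. *Math. Oper. Res.*, 1995.

[4] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014. arXiv:1206.0648.

[5] R. M. Castro and E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. arXiv:1410.4593.

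[6] G. Dasarathy, R. Nowak and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015. arXiv:1506.08760.

[7] M. A. Davenport and E. Arias-Castro. Compressive binary search. *ISIT*, 2012. arXiv:1202.0937.

[8] J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[9] A. Krishnamurthy, J. Sharpnack and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. *Asilomar Conference on Signals, Systems and Computers*, 2013. arXiv:1305.0213.

[10] O. H. Madrid Padilla, J. G. Scott, J. Sharpnack and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384.

[11] M. L. Malloy and R. D. Nowak. Near-optimal adaptive compressed sensing. *IEEE Trans. Inform. Theory*, 2014. arXiv:1306.6239.

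[12] H. Nagamochi and T. Ibaraki. *Algorithmic Aspects of Graph Connectivity*. Cambridge University Press, 2008.

[13] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.

[14] J. Sharpnack, A. Krishnamurthy and A. Singh. Detecting activations over graphs using spanning tree wavelet bases. *AISTATS*, 2013.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[16] A. Soni and J. Haupt. On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. *IEEE Trans. Inform. Theory*, 2014.

[17] M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.

[18] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.

[19] V. V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. *ICALP*, 1992.

[20] T. Watanabe and A. Nakamura. Edge-connectivity augmentation problems. *J. Comput. System Sci.*, 1987.
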